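# Optimal Estimation of Linear Functionals of Sparse Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a linear functional $\langle\theta_r,u\rangle$ of an eigenvector of a $p\times p$ covariance matrix from $n\le p$ observations. The leading eigenvectors are sparse, and the matrix is otherwise restricted only by its norm and by a spectral gap. For sub-Gaussian data we construct a de-biased estimator that requires no sparsity of the inverse Hessian. For Gaussian data we prove lower bounds around every interior point of the model. Under $s$-sparsity with $s\le p^{1/2-\gamma}$, the minimax rate for a loading is $n^{-1/2}+s\log p/n$. On weak $\ell_q$ balls with $1<q<2$ and large $p$, it is slower than the squared error of estimating the eigenvector. In the $\sqrt n$ regime, the classical information bound is attained when the relevant column of the inverse Hessian has $o(n/\log p)$ nonzero entries, and this order cannot be improved.

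## 1. Introduction

Principal components are usually interpreted through their loadings, so it is important to know how accurately a single loading can be estimated. More generally, let $\theta_r$ be an eigenvector of a covariance matrix $\Sigma$, and consider the functional $\langle\theta_r,u\rangle$. In fixed dimension the plug-in estimator is asymptotically normal [2]. In high dimension it is biased [17].

Koltchinskii, Löffler and Nickl [16] removed this bias for Gaussian data by estimating one scalar parameter. Their estimator is efficient whenever the effective rank $\mathrm{tr}(\Sigma)/\|\Sigma\|$ is $o(n)$. They contrasted this with sparse regression. There, de-biasing [12, 21, 27] works if $s\log p=o(\sqrt n)$, and Cai and Guo [6] showed that this restriction is unavoidable. Later work treats general smooth functionals [8, 15] and spiked models with small gaps or proportional dimension [1, 3, 18].

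When the spectrum is bounded above and below and $p\gg n$, the sample eigenvectors are uninformative, and one turns to sparse PCA [13]. Optimal rates for estimating the eigenvectors are known [7, 24]. For their linear functionals, the closest result is due to Janková and van de Geer [11]. They proved asymptotic normality of a de-biased estimator of the first component. Their conditions require both the eigenvector and the columns of the inverse Hessian of the risk to have $o(\sqrt n/\log p)$ nonzero entries. The second condition concerns the bulk of $\Sigma$ and is not part of the sparse PCA model. In linear regression it can be avoided by conditioning on the design [12], but PCA has no design to condition on.

In this paper we remove the condition on the Hessian and determine the limits of de-biasing in sparse PCA.

1. We give an estimator with error of order $n^{-1/2}+b_n(\Sigma)$, where $b_n(\Sigma)$ is an explicit function of the loadings. For $s$-sparse eigenvectors, $b_n(\Sigma)\le s\log p/n$.

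2. We prove lower bounds that match this rate for large $p$. The dependence on the dimension is abrupt. If $p=o(n)$, the result of [16] needs no sparsity. If $p/n\to\infty$ and $s/\sqrt n\to\infty$, no $\sqrt n$-consistent estimator exists.

3. We show that sparsity of the inverse Hessian governs efficiency. Its critical order is $n/\log p$, well above the order $\sqrt n/\log p$ assumed so far.

The main tool is Theorem 3.1. It solves a *population* linear system from a sample, with a residual of order $\sqrt{\log p/n}$ in the sup-norm, even if the solution itself cannot be estimated consistently.

Several ingredients are borrowed. The sup-norm constraint is that of Javanmard and Montanari [12], who impose it on the empirical system. Our recursion is a variant of the exponentiated gradient method [14], analyzed in the spirit of Blackwell's approachability [4]. Related sequential constructions appear in de-biasing with adaptively collected data [9] and in multivalid prediction [10]. The lower bounds use sparse mixtures as in [6, 19]. For regression functionals, the threshold corresponding to $q=1$ was found in [5], and general loading vectors are studied in [26].

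## 2. Preliminaries

### 2.1. Notation and model

For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and sup-norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms. The canonical basis of $\mathbb R^p$ is $e_1,\dots,e_p$. We assume throughout that $p\ge n\ge3$ and $\log p\le n$.

Let $X,X_1,\dots,X_n$ be i.i.d. centered vectors with covariance $\Sigma$. Its eigenvalues are $\mu_1\ge\dots\ge\mu_p$, with orthonormal eigenvectors $\theta_1,\dots,\theta_p$. Fix $r\ge1$ and $K\ge1$, and put $\mu_0=\infty$. Let $\mathcal P(K)$ be the set of laws such that $\mathbb E\exp(\langle X,x\rangle^2/(4K))\le2$ for all unit $x$, and
$$\min(\mu_{r-1}-\mu_r,\ \mu_r-\mu_{r+1})\ge1/K.\tag{2.1}$$
Let $\mathcal S(K)$ be the set of covariance matrices satisfying (2.1) with spectrum in $[1/K,K]$. Statements about $\mathcal S(K)$ refer to the Gaussian laws $N(0,\Sigma)$, which belong to $\mathcal P(K)$.

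Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$ and $K$. A vector or matrix is $O(\varepsilon)$ if its norm is $\lesssim\varepsilon$.

For a unit vector $u$, define
$$C_r=\sum_{j\ne r}\frac{\theta_j\theta_j^\top}{\mu_r-\mu_j},\qquad \sigma_r^2=\mathrm{Var}\big(\langle X,\theta_r\rangle\langle X,C_ru\rangle\big).$$
The matrix $C_r$ plays the role of the inverse Hessian. In the Gaussian case $\sigma_r^2$ equals
$$\sigma_r^2(\Sigma;u)=\mu_r\langle\Sigma C_ru,C_ru\rangle,$$
which is the efficient variance of [16].

### 2.2. A measure of complexity

For $\rho>0$ define the norm
$$N_\rho(x)=\max\{\langle x,y\rangle:\ \|y\|\le1,\ \|y\|_\infty\le\rho\}.$$
It is permutation invariant, nondecreasing in each $|x_j|$, and bounded by $\min(\|x\|,\rho\|x\|_1)$. If $x_1\ge x_2\ge\dots\ge0$, then
$$\rho\sum_{j\le\rho^{-2}}x_j\ \le\ N_\rho(x)\ \le\ \rho\sum_{j\le\rho^{-2}}x_j+\Big(\sum_{j>\rho^{-2}}x_j^2\Big)^{1/2}.\tag{2.2}$$

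Let $P$ be the orthogonal projection onto the span of $\theta_1,\dots,\theta_r$, and put $\pi_j=\|Pe_j\|$. For $r=1$ these are the absolute values of the loadings.

**Definition 2.1.** For $m\le n$, let $\rho_m=\sqrt{\log p/m}$ and
$$b_m(\Sigma)=N_{\rho_m}(\pi\wedge\rho_m),\qquad \varepsilon_m(\Sigma)=\|\pi\wedge\rho_m\|,$$
where the minimum is taken coordinatewise.

Since $N_{t\rho}\le tN_\rho$ for $t\ge1$, we have
$$b_m(\Sigma)\le(n/m)\,b_n(\Sigma).\tag{2.3}$$
When $m$ is fixed we write $\rho,b,\varepsilon$. Choosing $y$ proportional to $\pi\wedge\rho$ shows that $b\ge\min(\varepsilon^2,\varepsilon)$. Also $\varepsilon\ge\min(\rho,1)$, because $\|\pi\|^2=r$. Hence
$$\rho^2\le\varepsilon^2\le b\le\varepsilon\qquad\text{whenever }b<1.\tag{2.4}$$

### 2.3. A preliminary estimator

Let $\hat\Sigma=m^{-1}\sum_{i\le m}X_iX_i^\top$. For a matrix $W$, let $|W|$ be the number of its nonzero rows. Let $\hat P$ maximize
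$$\mathrm{tr}(\hat\Sigma W)-\Lambda\rho^2|W|$$
over orthogonal projections $W$ of rank $r$ with $|W|\le r\vee\rho^{-2}$. This is a penalized version of the estimator of Vu and Lei [24].

Let $\hat\theta_1,\dots,\hat\theta_r$ be an orthonormal eigenbasis of $\hat P\hat\Sigma\hat P$ in the range of $\hat P$, with eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_r$. Put $Q=I-\hat P$. The sign of $\theta_r$ is chosen so that $\langle\theta_r,\hat\theta_r\rangle\ge0$.

**Lemma 2.1.** *There are constants $\Lambda$ and $c_0\in(0,1)$ with the following property. If the law of $X$ is in $\mathcal P(K)$ and $b\le c_0$, then with probability at least $1-p^{-2}$, for all $j\le r$,*
$$\|\hat P-P\|+\|Q\Sigma\hat P\|+|\hat\mu_j-\mu_j|+\|(\Sigma-\hat\mu_j)\hat\theta_j\|+\|\hat\theta_r-\theta_r\|\lesssim\varepsilon.\tag{2.5}$$
*On the same event, every $x=Px'+\hat Px''$ with $\|x'\|\le1$ satisfies*
$$N_\rho(x)\lesssim\varepsilon\|x\|+b.\tag{2.6}$$

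*Proof.* Let $E=\hat\Sigma-\Sigma$. For a set $S'$ of $k$ indices, Bernstein's inequality and a net argument [23, proof of Theorem 4.6.1] give
$$\|E_{S'S'}\|\lesssim\sqrt{(k+t)/m}+(k+t)/m$$
with probability at least $1-2e^{-t}$. Take $t=4k\log p$ and use a union bound. With probability at least $1-p^{-2}$,
$$\|E_{S'S'}\|\lesssim\rho\sqrt{|S'|}\qquad\text{for all }|S'|\le2\rho^{-2}.\tag{2.7}$$

Let $S=\{j:\pi_j>\rho\}$, so that $\rho^2|S|\le\varepsilon^2<1$. Set to zero the rows of the matrix $(\theta_1,\dots,\theta_r)$ outside $S$. This changes the matrix by at most $\varepsilon$ in Hilbert–Schmidt norm. The projection $P^*$ onto its new range therefore has rank $r$ and satisfies $\|P^*-P\|_2^2\le2\varepsilon^2$.

For a projection $W$ of rank $r$, both $\mathrm{tr}(P(I-W))$ and $\mathrm{tr}((I-P)W)$ equal $\|P-W\|_2^2/2$. Consequently,
$$\frac1{2K}\|P-W\|_2^2\le\mathrm{tr}(\Sigma(P-W))\le\frac{\mu_1}2\|P-W\|_2^2 .$$
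Compare the criterion at $\hat P$ and $P^*$, and apply (2.7) to their difference, which has rank at most $2r$. With $d=\|\hat P-P\|_2$ we get
$$\frac{d^2}{2K}+\Lambda\rho^2|\hat P|\le(C+\Lambda)\varepsilon^2+C\big(\rho^2|\hat P|+\varepsilon^2\big)^{1/2}(d+\varepsilon).$$
For large $\Lambda$ this yields $d^2+\rho^2|\hat P|\lesssim\varepsilon^2$.

By (2.7), $\|\hat PE\hat P\|\lesssim\varepsilon$, and hence $\|\hat P\hat\Sigma\hat P-P\Sigma P\|\lesssim\varepsilon$. Now (2.5) follows from $(I-P)\Sigma P=0$ and the inequalities of Weyl and Davis–Kahan.

Finally, let $S'$ be the union of $S$ and the row support of $\hat P$. The restriction of $x$ to $S'$ has $N_\rho$-norm at most $\rho\sqrt{|S'|}\,\|x\|\lesssim\varepsilon\|x\|$. Outside $S'$ we have $|x_j|\le\pi_j\le\rho$. This proves (2.6). ∎

## 3. Main Results

To de-bias $\langle\hat\theta_r,u\rangle$ one would like to know $C_ru$. When $p\gg n$, this vector cannot in general be estimated. It will suffice to find a bounded vector that nearly satisfies the equations defining $C_ru$.

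We describe the construction in a general setting. Let $Q$ be any orthogonal projection in $\mathbb R^p$, and let $y=Qy$ with $\|y\|\le1$. Let $A_1,\dots,A_m$ be i.i.d. random matrices with $A_i=QA_iQ$ and mean $A$. Assume that, for all $x,x'$,
$$\langle Ax,x\rangle\ge g\|Qx\|^2,\qquad \|\langle A_ix,x'\rangle\|_{\psi_1}\le K_1\|x\|\,\|x'\|,\tag{3.1}$$
where $g>0$ and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

Put $\rho=\rho_m$, $\beta_t=p^{-1}(1+D\rho^2)^{-t}$ and $G_0=0\in\mathbb R^p$. For $t=0,\dots,m-1$, define
$$w_t=\beta_{t+1}\sinh(\rho G_t),\qquad x_t=\frac{Qw_t}{1\vee g\|Qw_t\|},\qquad G_{t+1}=G_t+y-A_{t+1}x_t,\tag{3.2}$$
where $\sinh$ acts coordinatewise. Let $\bar x=m^{-1}\sum_{t<m}x_t$. By construction, $\|\bar x\|\le1/g$.

**Theorem 3.1.** *There are $D,C,\rho_0>0$, depending only on $g$ and $K_1$, such that for $m\le p$ and $\rho\le\rho_0$,*
$$\mathbb P\{\|y-A\bar x\|_\infty>C\rho\}\le p^{-2}.\tag{3.3}$$
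*Moreover, if $x^*$ solves $Ax^*=y$ in the range of $Q$, then*
$$\mathbb E\|\bar x-x^*\|^2\le C\big(N_\rho(x^*)+\rho\big).\tag{3.4}$$

We now define the estimator. For $m\le n/3$, split the sample into three parts of sizes $m$, $m$ and $n'=n-2m$. The first part gives the quantities of Section 2.3. On the second part, run (3.2) with
$$Q=I-\hat P,\qquad y=Qu,\qquad A_i=Q(\hat\mu_r-X_{m+i}X_{m+i}^\top)Q,\qquad g=\frac1{2K},$$
and a sufficiently large constant $D$. Put
$$v_0=-\sum_{j<r}\frac{\langle\hat\theta_j,u\rangle}{(\hat\mu_j-\hat\mu_r)\vee g}\,\hat\theta_j,\qquad v=v_0+\bar x,$$
$$\hat T=\langle\hat\theta_r,u\rangle+\frac1{n'}\sum_{i>2m}\langle X_i,\hat\theta_r\rangle\langle X_i,v\rangle.\tag{3.5}$$

**Theorem 3.2.** *For every law in $\mathcal P(K)$ and every unit vector $u$,*
$$\mathbb E\big(\hat T-\langle\theta_r,u\rangle\big)^2\le\frac{\sigma_r^2+C\big(N_{\rho_m}(C_ru)+\sqrt{b_m(\Sigma)}\big)^{1/2}}{n'}+Cb_m^2(\Sigma).\tag{3.6}$$
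*In particular, for $m=\lfloor n/3\rfloor$,*
$$\mathbb E^{1/2}\big(\hat T-\langle\theta_r,u\rangle\big)^2\lesssim n^{-1/2}+b_n(\Sigma).\tag{3.7}$$

The estimator in (3.7) does not use the sparsity level. By Chebyshev's inequality, (3.7) also gives confidence intervals of length $O(n^{-1/2}+B)$ that are honest over $\{b_n(\Sigma)\le B\}$.

In the $\sqrt n$ regime, normal quantiles can be used. Let $\hat\sigma^2$ be the sample variance of the summands in (3.5), and let $z_{\alpha/2}$ be the upper $\alpha/2$-quantile of $N(0,1)$.

**Corollary 3.1.** *Let $B_n=o(n^{-1/2})$, and choose $m=o(n)$ with $n^{3/2}B_n=o(m)$. For every fixed $\sigma_0>0$, the interval*
$$\hat T\pm z_{\alpha/2}(\hat\sigma\vee\sigma_0)/\sqrt n$$
*covers $\langle\theta_r,u\rangle$ with probability at least $1-\alpha-o(1)$, uniformly over the laws in $\mathcal P(K)$ with $b_n(\Sigma)\le B_n$. For $u=e_1$,*
$$\sqrt n\,\big(\hat T-\langle\theta_r,u\rangle\big)/\hat\sigma\ \longrightarrow\ N(0,1)$$
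*in Kolmogorov distance, uniformly over $\Sigma\in\mathcal S(K)$ with $b_n(\Sigma)\le B_n$ and $\sigma_r^2\ge1/K$.*

We turn to lower bounds. To make them independent of sign conventions, we state them for
$$\tau(\Sigma)=|\langle\theta_r,e_1\rangle|,$$
which is estimated by $|\hat T|$.

A *profile* is a nonincreasing sequence $a=(a_j)_{j\ge1}$ in $[0,\infty]$ with $a_3\ge1$. For any sequence $a$, let $\mathcal S(K,a)$ consist of those $\Sigma\in\mathcal S(K)$ for which the $j$-th largest entry of $\pi$ is at most $a_j$, for all $j$. Define
$$B(a;\rho,J)=N_\rho\big((a_j\wedge\rho)_{j\le J}\big),\qquad \varrho_J=\sqrt{\log(p/J^2)/n}.$$
On $\mathcal S(K,a)$, the bound (3.7) is at most a constant times $n^{-1/2}+B(a;\rho_n,p)$.

**Theorem 3.3.** *For $\alpha\in(0,1/3)$ there are $c>0$ and $n_0$, depending only on $r,K,\alpha$, such that the following holds for $n\ge n_0$. Let $a$ be a profile, let $a'_j=a_{3j}/4$, and put*
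$$\Delta=c\Big(n^{-1/2}+1\wedge\max_{1\le J<\sqrt p}B(a;\varrho_J,J)\Big).$$
*Let $\Sigma_0$ be any matrix in $\mathcal S(K/2,a')$ with $\pi_1^2(\Sigma_0)\le1-1/K$. If an interval $\mathcal I$ covers $\tau(\Sigma)$ with probability at least $1-\alpha$ for all $\Sigma\in\mathcal S(K,a)$, then*
$$\mathbb P_{\Sigma_0}\{\mathrm{length}(\mathcal I)\ge\Delta\}\ge1-3\alpha.$$

Take $\alpha=1/4$ and $\mathcal I=T\pm\Delta/3$ for an arbitrary estimator $T$. It follows that, whenever such a $\Sigma_0$ exists,
$$\mathcal E_n(a):=\inf_T\sup_{\Sigma\in\mathcal S(K,a)}\mathbb E_\Sigma^{1/2}(T-\tau(\Sigma))^2\ge\Delta/6.$$
In the next three statements, $K$ is sufficiently large in terms of $r$. We write $\mathcal E_n(s)$ for the minimax error when at most $s$ entries of $\pi$ are nonzero.

**Corollary 3.2.** *Let $\log p=o(n)$.*

*(i) If $3r\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, then*
$$\mathcal E_n(s)\asymp\frac1{\sqrt n}+\Big(\frac{s\log p}{n}\wedge1\Big).$$

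*(ii) Let $p\ge n^3$ and $a_j=Rj^{-1/q}$, with fixed $q\in(0,2)$ and $R\ge4(3r)^{1/q}$. Then*
$$\mathcal E_n(a)\asymp\frac1{\sqrt n}+\begin{cases}\rho_n^{2-q},&0<q<1,\\ \rho_n\log(1/\rho_n),&q=1,\\ \rho_n^{(2-q)/q},&1<q<2.\end{cases}$$
*The constants here may also depend on $\gamma$, $q$ and $R$.*

In (ii), the squared error of estimating the eigenvector is $O(\rho_n^{2-q})$ for every $q$, by Lemma 2.1. For $q>1$, therefore, no de-biasing method can reduce the bias to the square of the estimation error.

**Corollary 3.3.** *Let $s\ge3r$. If $s\log p=O(\sqrt n)$, then $\mathcal E_n(s)\asymp n^{-1/2}$. On the other hand, $\sqrt n\,\mathcal E_n(s)\to\infty$ in each of the following cases:*

*(i) $p/n\to\infty$ and $s/\sqrt n\to\infty$;*

*(ii) $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and $s\log p/\sqrt n\to\infty$.*

We next consider efficiency. Let $\mathcal S(K,s,k)$ consist of those $\Sigma\in\mathcal S(K)$ for which $\pi$ has at most $s$ nonzero entries, $C_re_1$ has at most $k$ nonzero entries, and $\sigma_r^2(\Sigma;e_1)\ge1/K$. Normalizing as in [16], put
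$$\mathcal R_n=\inf_T\sup_{\Sigma\in\mathcal S(K,s,k)}\frac{n\,\mathbb E_\Sigma(T-\tau(\Sigma))^2}{\sigma_r^2(\Sigma;e_1)}.$$

**Theorem 3.4.** *Let $s,k\ge r+2$ and $s\log p=o(\sqrt n)$.*

*(i) If $k\log p=o(n)$, then $\mathcal R_n\to1$. The limit is attained by $|\hat T|$ for a suitable $m$.*

*(ii) If $p\ge n^3$ and $k\log p\ge\gamma n$ for a fixed $\gamma\in(0,1)$, then*
$$1<\liminf_{n\to\infty}\mathcal R_n\le\limsup_{n\to\infty}\mathcal R_n<\infty.$$

Exact sparsity of $C_ru$ is not needed for the upper bound in (i). By (3.6), it is enough that $C_ru$ be within $o(1)$ of a vector with $o(n/\log p)$ nonzero entries.

The method also applies to principal subspaces, where the leading eigenvalues may coincide.

**Proposition 3.1.** *Replace (2.1) by the single condition $\mu_r-\mu_{r+1}\ge1/K$. For all unit vectors $u,u'$, there is an estimator of $\langle Pu,u'\rangle$ with root mean squared error $\lesssim n^{-1/2}+b_n(\Sigma)$.*

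**Remark 3.1.** Theorem 3.3 applies when $\Sigma_0$ is a spiked matrix and $\tau(\Sigma_0)=0$. The obstruction thus concerns the direction of the estimator. It cannot be removed by a scalar correction of the kind used in [16, 17].

**Remark 3.2.** Theorem 3.4 is a minimax statement. It does not exclude smaller variances at particular matrices, a phenomenon studied for regression in [20].

**Remark 3.3.** Theorem 3.1 is not specific to PCA. Suppose $X$ is sub-Gaussian with $\Sigma\succeq gI$, and let $\beta=\Sigma^{-1}\mathbb E(XY)$ be the coefficient of a possibly misspecified linear model. Use $Q=I$, $y=u$ and $A_i=X_{m+i}X_{m+i}^\top$. For $\hat\beta$ computed from the first subsample, the estimator
$$\langle\hat\beta,u\rangle+\frac1{n'}\sum_{i>2m}\langle X_i,\bar x\rangle\big(Y_i-\langle X_i,\hat\beta\rangle\big)$$
has conditional bias $\langle u-\Sigma\bar x,\hat\beta-\beta\rangle$. With high probability this is at most $C\rho\|\hat\beta-\beta\|_1$ in absolute value, with no sparsity of $\Sigma^{-1}$.

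**Remark 3.4.** The correction in (3.5) takes $O(np)$ operations. Only the preliminary estimator is combinatorial, and it can be replaced by any estimator satisfying (2.5) and (2.6). See [25] for a polynomial time sparse PCA procedure when $s^2\log p=o(n)$.

**Remark 3.5.** Two questions remain open. Our bounds do not determine the rate when $s$ is close to or above $\sqrt p$. For $n\ll p\le n^{1+o(1)}$, they locate the $\sqrt n$ threshold only up to a logarithmic factor.

## 4. Proof of Theorem 3.1

In this section constants depend on $g$ and $K_1$. Let $\mathbb E_t$ denote expectation given $A_1,\dots,A_t$.

Since $\|x_t\|\le1/g$, each coordinate $z$ of $y-A_{t+1}x_t$ or of $(A_{t+1}-A)x_t$ has bounded conditional $\psi_1$-norm. Use $e^x\le1+x+x^2e^{|x|}$. For small $\rho_0$ and large $D$ we get
$$\mathbb E_te^{\pm\rho z}\le1\pm\rho\,\mathbb E_tz+D\rho^2.\tag{4.1}$$
Hence, for every $j$,
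$$\mathbb E_t\cosh(\rho G_{t+1,j})\le(1+D\rho^2)\cosh(\rho G_{t,j})+\rho\sinh(\rho G_{t,j})\,(y-Ax_t)_j.$$
Define $\Phi_t=\beta_t\sum_j\cosh(\rho G_{t,j})$. Then $\Phi_0=1$ and
$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\rho\langle w_t,y-Ax_t\rangle.$$

The vector $y-Ax_t$ lies in the range of $Q$, so
$$\langle w_t,y-Ax_t\rangle=(1\vee g\|Qw_t\|)\,\langle x_t,y-Ax_t\rangle.$$
By (3.1),
$$\langle x_t,y-Ax_t\rangle\le\|x_t\|-g\|x_t\|^2\le\frac1{4g}.$$
If $g\|Qw_t\|>1$, then $\|x_t\|=1/g$, and the middle expression vanishes. In all cases, therefore, $\langle w_t,y-Ax_t\rangle\le\langle x_t,y-Ax_t\rangle$. Summing over $t$ gives
$$0\le\mathbb E\Phi_m\le1+\rho\sum_{t<m}\mathbb E\langle x_t,y-Ax_t\rangle\le1+\frac{\rho m}{4g}.\tag{4.2}$$
Both claims will follow from this inequality.

Since $m\rho^2=\log p$, we have $\beta_m\ge p^{-1-D}$. Together with (4.2) and $m\le p$, this gives
$$\mathbb E\exp(\rho\|G_m\|_\infty)\le Cp^{2+D}.$$
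Next, write
$$m(y-A\bar x)=G_m+M,\qquad M=\sum_{t<m}(A_{t+1}-A)x_t.$$
The summands of $M$ are martingale differences, so (4.1) gives $\mathbb E\exp(\rho\|M\|_\infty)\le2p^{1+D}$. By Markov's inequality, with probability at least $1-p^{-2}$,
$$\|G_m\|_\infty+\|M\|_\infty\le C\log p/\rho=Cm\rho.$$
This proves (3.3).

Finally, convexity, (3.1) and (4.2) give
$$g\,\mathbb E\|\bar x-x^*\|^2\le\frac1m\sum_{t<m}\mathbb E\langle x_t-x^*,Ax_t-y\rangle\le\frac1{\rho m}+\mathbb E\langle x^*,y-A\bar x\rangle.$$
The vectors $x^*$ and $y-A\bar x$ have bounded Euclidean norms. By (3.3), the last expectation is at most $CN_\rho(x^*)+Cp^{-2}$. Both $1/(\rho m)$ and $p^{-2}$ are at most $\rho$, and (3.4) follows. ∎

## 5. Proof of Theorem 3.2

We always have $\|v\|\lesssim1$, so $\mathbb E\hat T^2\lesssim1$. We may therefore assume that $b$ is smaller than any prescribed constant. By (2.4), $\rho$ and $\varepsilon$ are then small as well.

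Condition on a first subsample for which the conclusions of Lemma 2.1 hold. Here $A=Q(\hat\mu_r-\Sigma)Q$. For $x=Qx$,
$$\langle Ax,x\rangle\ge(\hat\mu_r-\mu_{r+1})\|x\|^2-\mu_1\|Px\|^2\ge(1/K-C\varepsilon)\|x\|^2\ge g\|x\|^2.$$
The second condition in (3.1) holds because $\hat\mu_r\lesssim1$ and $X$ is sub-Gaussian. Thus Theorem 3.1 applies.

*Bound on the bias.* Let $\bar T$ and $V/n'$ be the mean and variance of $\hat T$ given the first two subsamples. Since $v\perp\hat\theta_r$ and $(\mu_r-\Sigma)\theta_r=0$,
$$\langle v,\Sigma\hat\theta_r\rangle=\langle(\mu_r-\Sigma)v,\ \theta_r-\hat\theta_r\rangle.$$
We therefore have the exact identity
$$\langle\theta_r,u\rangle-\bar T=\big\langle u-(\mu_r-\Sigma)v,\ \theta_r-\hat\theta_r\big\rangle.\tag{5.1}$$
By (2.5), the truncation in the definition of $v_0$ is inactive, and
$$(\mu_r-\Sigma)v_0=\sum_{j<r}\langle\hat\theta_j,u\rangle\hat\theta_j+O(\varepsilon).$$
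Also $(\mu_r-\Sigma)x=Ax+O(\varepsilon)$ for every $x=Qx$ with $\|x\|\le1/g$. For such $x$ it follows that
$$u-(\mu_r-\Sigma)(v_0+x)=\langle\hat\theta_r,u\rangle\hat\theta_r+(Qu-Ax)+O(\varepsilon).\tag{5.2}$$

Substitute (5.2) with $x=\bar x$ into (5.1). Since $\langle\hat\theta_r,\theta_r-\hat\theta_r\rangle=-\|\theta_r-\hat\theta_r\|^2/2$, the first and third terms contribute $O(\varepsilon^2)$.

The middle term has bounded Euclidean norm. By (3.3), its sup-norm is at most $C\rho$ with probability at least $1-p^{-2}$. Its contribution is then at most a constant times
$$N_\rho(\theta_r-\hat\theta_r)\lesssim\varepsilon^2+b,$$
where we used (2.6). In view of (2.4), and removing the conditioning,
$$|\bar T-\langle\theta_r,u\rangle|\lesssim b\quad\text{with probability at least }1-2p^{-2}.\tag{5.3}$$
The bias is always bounded, and $p^{-2}\le\rho^4\le b^2$. Hence $\mathbb E(\bar T-\langle\theta_r,u\rangle)^2\lesssim b^2$.

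*Bound on the variance.* Take $x=x^*$ in (5.2) and apply $C_r$. We have
$$C_r(\mu_r-\Sigma)=I-\theta_r\theta_r^\top,\qquad C_r\hat\theta_r=O(\varepsilon),\qquad\langle v_0+x^*,\theta_r\rangle=O(\varepsilon).$$
It follows that $v_0+x^*=C_ru+O(\varepsilon)$. By (2.6) and (2.4), $N_\rho(v_0)\lesssim\varepsilon$, so $N_\rho(x^*)\le N_\rho(C_ru)+C\varepsilon$. Now (3.4) gives
$$\mathbb E\|v-C_ru\|^2\lesssim N_\rho(C_ru)+\varepsilon.$$
The exceptional event of Lemma 2.1 contributes only $O(p^{-2})$ here.

The fourth moments of the linear forms of $X$ are bounded, so
$$|V-\sigma_r^2|\lesssim\|\hat\theta_r-\theta_r\|+\|v-C_ru\|.$$
Since $\varepsilon\le\sqrt b$,
$$\mathbb EV\le\sigma_r^2+C\big(N_\rho(C_ru)+\sqrt b\big)^{1/2}.$$
Together with the bias bound this proves (3.6). Inequality (3.7) follows from (2.3). ∎

### 5.1. Proof of Corollary 3.1

By (2.3), $\sqrt n\,b_m(\Sigma)\to0$ uniformly. By (5.3), the bias is then $o_{\mathbb P}(n^{-1/2})$.

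Given the first two subsamples, the summands in (3.5) are i.i.d. with bounded fourth moments. Hence $\hat\sigma^2-V\to0$ in probability. By Lindeberg's method, the conditional law of $\sqrt n(\hat T-\bar T)$ is within $o(1)$ of $N(0,V)$ in the bounded Lipschitz metric. Both statements are uniform, and they imply the coverage claim.

For the second claim, it remains to bound $V$ from below. In the Gaussian case,
$$V\ge\langle\Sigma\hat\theta_r,\hat\theta_r\rangle\langle\Sigma v,v\rangle\ge\|v\|^2/K^2.$$
Take the first coordinate of (5.2) with $u=e_1$ and $x=\bar x$. With probability tending to one,
$$K\|v\|\ge1-\tau^2(\Sigma)-C\varepsilon.$$
The right side is bounded away from zero, because $1/K\le\sigma_r^2\le K^4(1-\tau^2(\Sigma))$. ∎

### 5.2. Proof of Proposition 3.1

Take $m=\lfloor n/3\rfloor$. Lemma 2.1 remains valid, apart from the bound on $\|\hat\theta_r-\theta_r\|$.

Let $\bar x_j(u)$ be the output of (3.2) with $\hat\mu_j$ in place of $\hat\mu_r$. The corresponding mean matrix $A^{(j)}=Q(\hat\mu_j-\Sigma)Q$ satisfies (3.1) for every $j\le r$. Let $\tilde\Sigma$ be the sample covariance of the third subsample. The estimator is
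$$\langle\hat Pu,u'\rangle+\sum_{j\le r}\Big\langle\langle\hat\theta_j,u'\rangle\bar x_j(u)+\langle\hat\theta_j,u\rangle\bar x_j(u'),\ \tilde\Sigma\hat\theta_j\Big\rangle.$$
Its conditional variance is $O(1/n)$.

Put $d_j=QP\hat\theta_j$. Then $d_j=O(\varepsilon)$, and $N_\rho(d_j)\lesssim b$ by (2.6). Both $QPQ$ and $\hat P(I-P)\hat P$ are $O(\varepsilon^2)$, so
$$P-\hat P=\sum_{j\le r}\big(d_j\hat\theta_j^\top+\hat\theta_jd_j^\top\big)+O(\varepsilon^2),\qquad P\hat\theta_j=\hat\theta_j+d_j+O(\varepsilon^2).$$
Moreover, by (2.5),
$$Q(\Sigma-\hat\mu_j)P\hat\theta_j=QP(\Sigma-\hat\mu_j)\hat\theta_j=O(\varepsilon^2).$$
Hence $Q\Sigma\hat\theta_j=A^{(j)}d_j+O(\varepsilon^2)$.

Up to $O(\varepsilon^2)$, the conditional bias is thus a bounded linear combination of the terms $\langle Qu-A^{(j)}\bar x_j(u),d_j\rangle$ and their analogues for $u'$. By (3.3), each is $O(b)$ with probability $1-O(p^{-2})$. The exceptional events and the case of large $b$ are handled as before. ∎

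## 6. Proof of Theorem 3.3

We first describe random perturbations that are hard to detect at an arbitrary well-conditioned covariance matrix.

Fix $1\le J<\sqrt p$, and write
$$L=\log(p/J^2),\qquad\varrho=\sqrt{L/n},\qquad\ell=\lfloor p/J\rfloor.$$
Then $\ell\ge\sqrt p/2$ and $J/\ell\le2e^{-L}$. Take $J$ disjoint blocks of $\ell$ coordinates. Independently for each $j$, draw a uniform index $k_j$ in block $j$ and a uniform sign $\eta_j$. Define a random isometry $U:\mathbb R^J\to\mathbb R^p$ by
$$Ud=\sum_{j\le J}\eta_jd_je_{k_j}.$$
By independence, for deterministic $d$ and $\zeta$,
$$\mathbb E\langle Ud,\zeta\rangle^2\le\frac{\|d\|_\infty^2\|\zeta\|^2}{\ell},\qquad
\mathbb E\cosh\langle Ud,\zeta\rangle\le\exp\Big(\frac1\ell\sum_{i\le p}\big[\cosh(\|d\|_\infty\zeta_i)-1\big]\Big).\tag{6.1}$$

**Lemma 6.1.** *Let $\Sigma_0$ have spectrum in $[1/K,K]$. For $i=1,2,3$, let $f_i\in\mathbb R^p$, $M_i\in\mathbb R^{p\times p}$ and $d^{(i)}\in\mathbb R^J$ be deterministic, with*
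$$\|f_i\|\le C_0,\qquad\|M_i\|\le C_0,\qquad\|d^{(i)}\|\le\kappa,\qquad\|d^{(i)}\|_\infty\le\kappa\varrho.$$
*Put $z_i=M_iUd^{(i)}$ and*
$$H=\sum_{i,j\le3}c_{ij}(U)\big(f_iz_j^\top+z_jf_i^\top\big),\qquad|c_{ij}(U)|\le C_0.$$
*If $\kappa$ is small enough in terms of $K$ and $C_0$, then the laws of the sample satisfy*
$$\mathrm{TV}\big(\mathbb P_{\Sigma_0},\ \mathbb E_U\mathbb P_{\Sigma_0+H}\big)\le C\kappa e^{-L/16}+o(1)\qquad\text{as }p\to\infty.$$
*Here $C$ and the $o(1)$ term depend only on $K$ and $C_0$.*

*Proof.* Put $C_1=C_0^2K$. Let $\Omega$ be the event that, for all $i,j\le3$,
$$\langle f_i,\Sigma_0^{-1}z_j\rangle^2\le\varrho^2/\sqrt\ell,\qquad\|M_i^\top\Sigma_0^{-1}z_j\|_\infty\le6C_1\kappa\varrho.$$
By (6.1) and Markov's inequality, the first condition fails with probability $O(\ell^{-1/2})$.

Each coordinate in the second condition has the form $\langle Ud^{(j)},\zeta\rangle$ with $\|\zeta\|\le C_1$. Apply (6.1) to $\zeta\log\ell/(C_1\kappa\varrho)$, using
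$$\cosh(tx)-1\le x^2(\cosh t-1)\qquad\text{for }|x|\le1.$$
The right side of (6.1) is then at most $e$. So this coordinate violates its bound with probability at most $2e\ell^{-6}$. By a union bound, $\mathbb P(\Omega)\to1$.

Let $\chi^2$ be the chi-square divergence from $\mathbb P_{\Sigma_0}$ of the mixture conditioned on $\Omega$. Primes will refer to an independent copy of $U$. Put $\tilde H=\Sigma_0^{-1/2}H\Sigma_0^{-1/2}$, so that $\|\tilde H\|\le1/2$ for small $\kappa$. Gaussian integration gives
$$1+\chi^2=\mathbb P(\Omega)^{-2}\,\mathbb E\big[\det(I-\tilde H\tilde H')^{-n/2}\,1_{\Omega\cap\Omega'}\big].\tag{6.2}$$

Write $\tilde H=FZ^\top+ZF^\top$, where $F=\Sigma_0^{-1/2}(f_1,f_2,f_3)$. The columns of $Z$ are combinations of the vectors $\Sigma_0^{-1/2}z_j$ with bounded coefficients. The nonzero eigenvalues of $\tilde H\tilde H'$ are those of
$$\begin{pmatrix}Z^\top F&Z^\top Z'\\F^\top F&F^\top Z'\end{pmatrix}\begin{pmatrix}Z'^\top F&Z'^\top Z\\F^\top F&F^\top Z\end{pmatrix}.$$
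Set
$$t^2=\varrho^2/\sqrt\ell+\max_{i,j}|\langle z_i,\Sigma_0^{-1}z_j'\rangle|.$$
On $\Omega\cap\Omega'$, both factors have norm $O(t)$ after conjugation by $\mathrm{diag}(I_3,tI_3)$. Thus the at most six nonzero eigenvalues are $O(t^2)$. They also have modulus at most $1/4$.

Since $n\varrho^2/\sqrt\ell=L/\sqrt\ell=o(1)$, we obtain
$$\det(I-\tilde H\tilde H')^{-n/2}\le e^{Cnt^2}\le e^{o(1)}\Big(1+\sum_{i,j}\big(e^{|W_{ij}|}-1\big)\Big),\tag{6.3}$$
where $W_{ij}=Cn\langle z_i,\Sigma_0^{-1}z'_j\rangle$.

Condition on $U'$ in $\Omega'$, and integrate over $U$ without restriction. We have $2W_{ij}=\langle Ud^{(i)},\zeta\rangle$ with $\zeta=2CnM_i^\top\Sigma_0^{-1}z_j'$, and
$$\kappa\varrho\|\zeta\|_\infty\le C\kappa^2L,\qquad(\kappa\varrho\|\zeta\|)^2\le C\kappa^4L^2J.$$
Use (6.1) and $\cosh x-1\le x^2e^{|x|}$. For small $\kappa$,
$$\mathbb E_U\cosh(2W_{ij})\le\exp\big(C\kappa^4L^2e^{C\kappa^2L-L}\big)\le1+C\kappa^4e^{-L/4}.$$
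Since $(e^{|w|}-1)^2\le2(\cosh2w-1)$, this gives $\mathbb E_U(e^{|W_{ij}|}-1)\le C\kappa^2e^{-L/8}$.

By (6.2) and (6.3), $\chi^2\le C\kappa^2e^{-L/8}+o(1)$. The total variation distance is at most $\sqrt{\chi^2}+\mathbb P(\Omega^c)$, which proves the lemma. ∎

We now construct a perturbation of this form that changes the loading and preserves the profile. In the rest of the proof, $\theta_j,\mu_j,P,\pi$ refer to $\Sigma_0$. Choose the sign of $\theta_r$ so that $\tau_0=\langle\theta_r,e_1\rangle\ge0$.

*The perturbation.* Put $h=(I-P)e_1$. Then
$$\langle h,e_1\rangle=\|h\|^2\ge1/K,\qquad|h_j|\le\pi_j\quad(j\ne1).\tag{6.4}$$
Let $\Pi$ be the projection onto the orthogonal complement of $\theta_1,\dots,\theta_r,h$. Note that $\Pi e_1=0$.

Let $d$ be the vector $(a'_j\wedge\varrho)_{j\le J}$, normalized to unit length if its norm exceeds one. Put $N=N_\varrho(d)$. Let $d^*$ be a nonnegative, nonincreasing maximizer in the definition of $N$. Then
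$$\|d\|^2\le N,\qquad\|d\|_\infty\|d^*\|_\infty\le N,\qquad N\gtrsim1\wedge B(a;\varrho,J).\tag{6.5}$$
For the last bound, split the indices $j\ge3$ according to their residues modulo 3. This gives
$$B(a;\varrho,J)\le2\varrho^2+12B(a';\varrho,J).$$
Finally, $a_3\ge1$ implies $B(a';\varrho,J)\ge\varrho^2/4$, and $N\ge1\wedge B(a';\varrho,J)$.

For a small constant $\kappa$, define
$$\delta=\kappa^2\Pi Ud,\qquad\xi=\kappa\Pi Ud^*,\qquad\nu=\langle\xi,\delta\rangle,\qquad\theta=\theta_r+\delta+\nu h.$$
Let $\mu$ solve the linear equation
$$\mu-\mu_r=\langle(\mu-\Sigma_0)\delta,\delta\rangle-\nu^2\langle(\mu-\Sigma_0)h,h\rangle.\tag{6.6}$$
Since $\|\delta\|\le\kappa^2$ and $|\nu|\le\kappa^3$, the solution is unique and $|\mu-\mu_r|\lesssim\kappa^4$. Put
$$y=(\mu-\Sigma_0)h,\qquad x=(\mu-\Sigma_0)\delta-\langle y,\theta\rangle\xi,$$
$$H=\theta_rx^\top+x\theta_r^\top+y\xi^\top+\xi y^\top,\qquad\Sigma=\Sigma_0+H.$$
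Lemma 6.1 applies with $(f_i)=(\theta_r,h,\Sigma_0h)$ and $(z_i)=(\delta,\Sigma_0\delta,\xi)$.

*The new eigenvector.* We have $\langle\theta_r,\theta\rangle=1$ and $\langle\xi,\theta\rangle=\nu$. By (6.6), $\langle x,\theta\rangle=\mu-\mu_r$. Therefore
$$H\theta=(\mu-\mu_r)\theta_r+(\mu-\Sigma_0)(\delta+\nu h)=(\mu-\Sigma_0)\theta,$$
that is, $\Sigma\theta=\mu\theta$.

Also $H\theta_j=0$ for $j<r$, and $\|H\|\lesssim\kappa$. For small $\kappa$, Weyl's inequality shows that $\Sigma\in\mathcal S(K)$, with leading eigenvectors $\theta_1,\dots,\theta_{r-1},\theta/\|\theta\|$.

*The profile.* The vector $\theta-\theta_r-\kappa^2Ud$ has norm $O(\kappa^2)$ and lies in the span of $\theta_1,\dots,\theta_r,h$. By (6.4), for $j\ne1$ its $j$-th coordinate is at most $C\kappa^2\pi_j$ in absolute value. Since $\|\theta\|\ge1$,
$$\pi_j(\Sigma)\le2\pi_j+|(Ud)_j|\le4\max\big(\pi_j,|(Ud)_j|\big)\qquad(j\ne1).$$
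Fix $t\ge0$, and suppose that exactly $k$ terms of $a$ exceed $t$. If $k\ge1$, then at most $1+2\lfloor k/3\rfloor\le k$ entries of $\pi(\Sigma)$ exceed $t$. If $k=0$, then $t\ge1$ and no entry does. Hence $\Sigma\in\mathcal S(K,a)$.

*The change in the loading.* By (6.1), (6.5) and the Cauchy–Schwarz inequality,
$$\mathbb E|\nu-\kappa^3N|=\kappa^3\,\mathbb E\big|\langle(I-\Pi)Ud,(I-\Pi)Ud^*\rangle\big|\le(r+1)\kappa^3N/\ell.$$
So $\nu\ge\kappa^3N/2$ with probability $1-o(1)$. We also have $\|\delta\|^2\le\kappa^4N$. On this event, for small $\kappa$,
$$\tau(\Sigma)=\frac{\tau_0+\nu\|h\|^2}{(1+\|\delta\|^2+\nu^2\|h\|^2)^{1/2}}\ge\tau_0+\frac\nu K-\|\delta\|^2-\nu^2\ge\tau_0+\frac{\kappa^3N}{8K}.$$

*The parametric term.* Alternatively, conjugate $\Sigma_0$ by the rotation that turns $\theta_r$ towards $h$ through the angle $\kappa/\sqrt n$. By (6.4) and the counting argument above, the resulting matrix belongs to $\mathcal S(K,a)$. The loading increases by at least $c\kappa/\sqrt n$. The covariance changes by $O(\kappa/\sqrt n)$ in Hilbert–Schmidt norm, so the Kullback–Leibler divergence between the sample laws is $O(\kappa^2)$.

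*Conclusion.* Choose $\kappa$ small in terms of $\alpha$, and use the construction and the value of $J$ that give the largest change. For large $n$ we obtain a prior on $\mathcal S(K,a)$ with two properties. Its mixture is within $\alpha/2$ of $\mathbb P_{\Sigma_0}$ in total variation, and $\tau(\Sigma)\ge\tau_0+\Delta$ with prior probability at least $1-\alpha/2$.

Under $\mathbb P_{\Sigma_0}$, the interval $\mathcal I$ therefore meets $[\tau_0+\Delta,\infty)$ with probability at least $1-2\alpha$. It contains $\tau_0$ with probability at least $1-\alpha$. This proves the theorem. ∎

### 6.1. Proof of Corollaries 3.2 and 3.3

The upper bounds follow from (3.7) and (2.2). For the lower bounds, take a diagonal $\Sigma_0\in\mathcal S(K/2)$ with leading eigenvectors $e_2,\dots,e_{r+1}$.

Exact sparsity corresponds to $a_j=\infty$ for $j\le s$ and $a_j=0$ for $j>s$. For every $J\le s$ with $J<\sqrt p$, Theorem 3.3 gives
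$$\mathcal E_n(s)\gtrsim n^{-1/2}+1\wedge\frac{J\log(p/J^2)}n.$$
For Corollary 3.2(i), take $J=s$. For Corollary 3.3(i), take $J=s\wedge\lfloor\sqrt p/2\rfloor$. For Corollary 3.3(ii), take $J=s\wedge\lfloor(np)^{1/4}\rfloor$.

For Corollary 3.2(ii), take $J=\lfloor\rho_n^{-2}\rfloor\le p^{1/3}$. Then $\rho_n/\sqrt3\le\varrho_J\le\rho_n$, and (2.2) gives
$$B(a;\varrho_J,J)\gtrsim\rho_n\sum_{j\le J}\big(Rj^{-1/q}\wedge\rho_n\big).$$
This expression has the order stated in each of the three cases. The additional tail term in the upper bound (2.2) is $O(\rho_n^{(2-q)/q})$, which is never of larger order. ∎

## 7. Proof of Theorem 3.4

*Upper bounds.* On $\mathcal S(K,s,k)$ we have
$$b_m(\Sigma)\le s\log p/m,\qquad N_{\rho_m}(C_re_1)\le K\sqrt{k\log p/m}.$$
In case (i), choose $m=o(n)$ with $(k+s\sqrt n)\log p=o(m)$. Then (3.6) gives $\limsup\mathcal R_n\le1$. In case (ii), (3.7) shows that $\mathcal R_n$ is bounded.

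*Lower bound in (i).* Choose an orthonormal basis $\theta_1,\dots,\theta_{r+2}$ of the first $r+2$ coordinates such that
$$e_1=(\theta_r+\theta_{r+1}+\theta_{r+2})/\sqrt3.$$
Let $\Sigma_0$ have eigenvalue $r+4-j$ on $\theta_j$, and let it be the identity on the remaining coordinates. For a symmetric matrix $t$ supported on the first $r+2$ coordinates, put $\Sigma_t=\Sigma_0+t/\sqrt n$. For fixed $t$ and large $n$, this matrix belongs to $\mathcal S(K,s,k)$.

This is a regular Gaussian model of fixed dimension, in which the remaining coordinates are independent noise. The functional $\tau$ is differentiable at $\Sigma_0$, with efficient variance $\sigma_*^2=\sigma_r^2(\Sigma_0;e_1)$; see [16, Section 3].

We use the local asymptotic minimax theorem [22, Theorem 8.11]. For every sequence of estimators $T_n$ and every $M<\infty$,
$$\sup_{\mathcal T}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}\ \mathbb E_{\Sigma_t}\big[n(T_n-\tau(\Sigma_t))^2\wedge M\big]\ge\mathbb E\big[\sigma_*^2Z^2\wedge M\big],\tag{7.1}$$
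where $\mathcal T$ ranges over finite sets and $Z\sim N(0,1)$. Letting $M\to\infty$ gives $\liminf\mathcal R_n\ge1$.

*Lower bound in (ii).* We add an undetectable perturbation that preserves the loading and decreases the classical variance.

Let $J=\lfloor\gamma n/(2\log p)\rfloor$. Then $J\to\infty$, and in the notation of Section 6, $L\ge(\log p)/3$. Let $\Pi$ set the first $r+2$ coordinates to zero, and put
$$\xi=\kappa\varrho\,\Pi U(1,\dots,1)^\top.$$
For large $n$ we have $\gamma\kappa^2/8\le\|\xi\|^2\le\kappa^2$.

Let $y$ be a unit vector in the span of $\theta_{r+1},\theta_{r+2}$, to be chosen below. Put
$$y_t=(I-P(\Sigma_t))y,\qquad\Sigma_{t,U}=\Sigma_t+y_t\xi^\top+\xi y_t^\top.$$
For small $\kappa$, the matrices $\Sigma_{t,U}$ and $\Sigma_t$ have the same $r$ leading eigenpairs. The vector $C_r(\Sigma_{t,U})e_1$ has at most $r+2+J\le k$ nonzero entries. Thus $\Sigma_{t,U}\in\mathcal S(K,s,k)$ for large $n$, and $\tau(\Sigma_{t,U})=\tau(\Sigma_t)$.

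Since $L\to\infty$, Lemma 6.1 shows that the total variation distance between $\mathbb P_{\Sigma_t}$ and $\mathbb E_U\mathbb P_{\Sigma_{t,U}}$ tends to zero. The loss in (7.1) is bounded, so (7.1) also holds for these mixtures.

It remains to choose $y$. Let $\Gamma$ be the restriction of $\Sigma_0$ to the span of $\theta_{r+1},\theta_{r+2}$. Let $u_0$ be the projection of $e_1$ onto this span, and put $\omega=\|\xi\|^2$. The Schur complement formula gives
$$\sigma_r^2(\Sigma_{0,U};e_1)=-\mu_r\frac{d}{dz}\bigg[z\Big\langle\Big(z-\Gamma-\frac{\omega\,yy^\top}{z-1}\Big)^{-1}u_0,\ u_0\Big\rangle\bigg]_{z=\mu_r}.$$
This is a smooth function of $\omega$ near zero that does not depend on $n$. Its value at zero is $\sigma_*^2$, and its derivative there is
$$-\mu_r\frac{d}{dz}\bigg[\frac{z\,\varphi(z)^2}{z-1}\bigg]_{z=\mu_r},\qquad\varphi(z)=\langle(z-\Gamma)^{-1}u_0,y\rangle.$$

The vector $u_0$ is not an eigenvector of $\Gamma$. Hence $(\mu_r-\Gamma)^{-1}u_0$ and $(\mu_r-\Gamma)^{-2}u_0$ are linearly independent. We can therefore choose $y$ with $\varphi(\mu_r)>0$ and with $\varphi'(\mu_r)/\varphi(\mu_r)$ so large that the derivative above is negative.

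For small fixed $\kappa$, there is then $c'>0$ such that, for each fixed $t$ and uniformly in $U$,
$$\sigma_r^2(\Sigma_{t,U};e_1)\le\sigma_*^2-c'+o(1).$$
Apply (7.1) to the mixtures and let $M\to\infty$. We obtain
$$\liminf_{n\to\infty}\mathcal R_n\ge\frac{\sigma_*^2}{\sigma_*^2-c'}>1.\qquad∎$$
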